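# Equivalence testing for sat-countable representations of Boolean functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A class of representations of Boolean functions is sat-countable if one can fix variables and count satisfying assignments in polynomial time. We determine how much this ability helps in deciding whether two functions are equal. In every sat-countable class, equivalence of $n$-variable functions can be tested with $O((3/2)^n)$ random counts, and so can symmetry and the relevance of a variable. The base $3/2$ is optimal. This holds unconditionally for algorithms that only count. For arbitrary algorithms, the base can be improved in every class if and only if the base 2 can be improved for circuit satisfiability. There is also a sat-countable class in which all three problems are co-NP-complete. We then allow weighted counting. If $n/\log n$ different weights may be used at once, equivalence is always in co-RP. With $n^{1-\delta}$ different weights it can still be co-NP-complete.

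*Keywords:* Representations of Boolean functions; Model counting; Equivalence testing; Decision trees; List decoding

## 1. Introduction

Counting satisfying assignments is among the most useful operations that a representation of Boolean functions can support. Mehta and Raghavan [18] call a class of representations *sat-countable* if variables can be fixed, and the satisfying assignments of the result counted, in polynomial time. They prove that this property alone suffices to construct small decision tree approximations in quasi-polynomial time. The property is attractive on two grounds:

- *Generality*: It holds for decision trees, read-once branching programs, read-once formulas and systems of linear equations modulo 2.
- *Strength*: It yields tests for satisfiability and tautology, and it gives the exact distance from any specified decision tree.

The same paper compares representations under several other operations. It records that equivalence of read-once branching programs is in co-RP [3], and it proves that their symmetry is decidable in polynomial time. Both tests work by counting, but with weights on the variables. This raises a question about the abstract property:

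*Given two functions from a sat-countable class, how hard is it to decide whether they are equal?*

We answer this question up to subexponential factors. Let $\theta$ be the infimum of all $s$ such that satisfiability of a circuit $\varphi$ with $k$ inputs is decidable in randomized time $2^{sk}\,\mathrm{poly}(|\varphi|)$. Thus $0\le\theta\le1$, and the randomized form of the strong exponential time hypothesis [13] implies $\theta=1$. We prove the following for equivalence, for symmetry, and for irrelevance of a variable.

1. In every sat-countable class, $O((3/2)^n)$ counts suffice. An algorithm that sees its input only through counts needs $\Omega((3/2)^n)$ of them.
2. For unrestricted randomized algorithms, the best base of the exponential, in the worst case over all sat-countable classes, is exactly $(3/2)^\theta$.
3. There is an explicit sat-countable class in which the problem is co-NP-complete.

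We also ask how much weighted counting is needed to make equivalence easy. Call a class *$t$-countable* if weighted counts can be computed whenever the variables carry at most $t$ different weights. The test of [3] runs in polynomial time when $t\ge n/\log n$. We show that equivalence can be co-NP-complete when $t=n^{1-\delta}$, for any $\delta>0$. Unless $\theta=0$, the threshold lies at $n/\mathrm{polylog}\,n$. Table 1 collects the results.

**Table 1.** Worst-case complexity of operations under different counting abilities

| | Sat-countable | $n^{1-\delta}$-countable | $\lceil n/\log n\rceil$-countable |
|---|---|---|---|
| Equivalence | co-NP-complete, base $(3/2)^\theta$ (a) | co-NP-complete (b) | co-RP (c) |
| Irrelevance | co-NP-complete, base $(3/2)^\theta$ (a) | co-NP-complete (b) | co-RP (c) |
| Symmetry | co-NP-complete, base $(3/2)^\theta$ (a) | Polynomial time (d) | Polynomial time (d) |
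| Monotonicity | co-NP-complete (e) | co-NP-complete (e) | co-NP-complete (e) |

(a) Theorems 1 and 2. (b) Theorem 3. (c) By the method of [3]. (d) By the method of [18]. (e) Proposition 2.

These results may be compared with work on knowledge compilation. In the terms of Darwiche and Marquis [5], they show that conditioning and model counting do not imply a tractable equivalence test unless P = NP. We know of no earlier class with this behavior. The positive results of Blum, Chandra and Wegman [3] and of Darwiche and Huang [4] use weighted counts. Weighted counting can be hard when plain counting is easy, as it is for linear equations [2], but equivalence of linear systems is easy. Under further assumptions, plain counting is known to be more powerful. It yields Shapley values in classes closed under substitution of disjunctions [15], and for unions of conjunctive queries it is as hard as weighted counting [16].

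Several of our tools are borrowed. The upper bound is the Schwartz–Zippel argument [19, 21] on three points. The constant $3/2$ also appears in Elias's work on zero-error list decoding [7], and in a lower bound for computing parity by a threshold of conjunctions [1]. Encoding NP witnesses by list-decodable codes goes back to Kumar and Sivakumar [17]. The closest precedent for our reductions is the work of Dobzinski and Vondrák [6], who used such codes to turn oracle lower bounds for submodular optimization into computational ones.

The new ingredients are two ways of altering a function that almost no count can detect. The first uses a decision tree with about $(3/2)^n$ leaves, of which any subcube meets only $O(n^2)$ in exactly one point. The second uses matchings between variables.

Section 2 gives definitions and two basic propositions. Section 3 treats algorithms that only count. Section 4 constructs the hard sat-countable classes, and Section 5 deals with weights. Open problems appear in Section 6.

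## 2. Preliminaries

Logarithms are to base 2, and randomized algorithms err with probability at most $1/3$. A *partial vector* is a word $\alpha\in\{0,1,*\}^n$. Its size $|\alpha|$ is the number of its entries other than $*$. Its *cube* $Q(\alpha)$ is the set of total assignments that agree with those entries.

The *projection* $f_\alpha$ is obtained from $f$ by fixing variables as $\alpha$ prescribes. We regard it as a function of all $n$ variables. We write $\sharp f$ for the number of satisfying assignments of $f$, and assume that a representation has length at least $n$.

Following [18], a class is *projection-closed* if a representation of $f_\alpha$ in the class can be computed in polynomial time from $\alpha$ and a representation of $f$. It is *sat-countable* if, in addition, $\sharp f$ can be computed in polynomial time. For a real function $h$ on $\{0,1\}^n$, put
$$h[\alpha]=\sum_{x\in Q(\alpha)}h(x).$$
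We call $f[\alpha]$ a *count* of $f$. Since $\sharp f_\alpha=2^{|\alpha|}f[\alpha]$, all counts are available in a sat-countable class. In particular, $f$ can be evaluated.

We study three problems.

1. *Equivalence*: given $f$ and $g$, is $f=g$?
2. *Symmetry*: given $f$, is it invariant under all permutations of its variables?
3. *Irrelevance*: given $f$ and $i$, is $f$ independent of $x_i$?

These problems, and monotonicity, are in co-NP for every sat-countable class.

A *weighting* $\lambda$ gives each variable a pair $\lambda_i=(\lambda_i(0),\lambda_i(1))$ of rationals. The *weighted count* of $h$ is
$$h\langle\lambda\rangle=\sum_{x\in\{0,1\}^n}h(x)\prod_{i=1}^n\lambda_i(x_i).$$
Ordinary counts are the weighted counts that use only the pairs $(1,0)$, $(0,1)$ and $(1,1)$. A projection-closed class is *$t(n)$-countable* if $f\langle\lambda\rangle$ can be computed in polynomial time for every $\lambda$ with at most $t(n)$ different pairs.

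A 1-countable class is sat-countable. It also has a polynomial-time symmetry test, by the argument of [18, Proposition 4]. Giving every variable the pair $(1,j)$, for $j=0,\dots,n$, and interpolating yields the number of satisfying assignments with exactly $i$ ones. The function is symmetric exactly when this number is $0$ or $\binom ni$ for each $i$.

Read-once branching programs are $n$-countable. One scales each pair to have sum 1 and evaluates the program as in [3]. Pairs with sum 0 are handled by interpolation.

**Proposition 1** (cf. [19, 21]). *Let $h$ be a real function on $\{0,1\}^n$ that is not identically zero. Choose $\lambda_1,\dots,\lambda_n$ independently and uniformly from a set of $t\ge2$ pairs, any two of which are linearly independent. Then $h\langle\lambda\rangle\ne0$ with probability at least $(1-1/t)^n$.*

**Proof.** The case $n=0$ is trivial. Otherwise, let $h_0,h_1$ be the functions of $n-1$ variables obtained by fixing $x_n$. If $\lambda_n(0)h_0+\lambda_n(1)h_1$ vanished identically for two choices of $\lambda_n$, then so would $h_0$ and $h_1$. Hence this function is nonzero with probability at least $1-1/t$, and induction applies to it. □

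The complexity of monotonicity for read-once branching programs is marked open in [18]. It follows from a standard reduction for implication problems (cf. [8, 12]), which we include for the last row of Table 1.

**Proposition 2.** *Monotonicity of read-once branching programs is co-NP-complete.*

**Proof.** Given a CNF formula, introduce a variable for each occurrence of a literal, and call the occurrence *selected* if its variable is 1. Let $A$ say that every clause has a selected occurrence. Let $B$ say that some original variable has both a positive and a negative occurrence selected. The formula is unsatisfiable exactly when $A\le B$.

Both $A$ and $B$ are monotone read-once formulas, so they have read-once branching programs of linear size. Form a program that tests a new variable and continues with $A$ on 0 and with $B$ on 1. It is read-once, and it is monotone exactly when $A\le B$. □

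## 3. Testing equivalence by counting

We first describe a change to a function that few counts can detect. Let
$$P_1=x_1\oplus\cdots\oplus x_n,\qquad P_2=x_2\oplus\cdots\oplus x_n,\qquad \chi=(-1)^{P_1}.$$
Say that a partial vector $z$ is *visible* from $\alpha$ if $Q(z)\cap Q(\alpha)$ is a single point, and denote that point by $z\sqcap\alpha$. Equivalently, no coordinate $i$ has $(z_i,\alpha_i)$ equal to $(0,1)$, $(1,0)$ or $(*,*)$. Thus each coordinate of $\alpha$ excludes exactly one of the three symbols.

Let $Z$ be a set of partial vectors that begin with $01$ and have pairwise disjoint cubes. For $e\in\{1,2\}$, let $F_e^Z$ be obtained by complementing $P_e$ on all these cubes.

**Lemma 1.** *For every $\alpha$,*
$$F_e^Z[\alpha]=P_e[\alpha]+\sum_{z\in Z\text{ visible from }\alpha}\chi(z\sqcap\alpha).$$
*Moreover, each of the following holds if and only if $Z$ is empty: $F_1^Z=P_1$; $F_1^Z$ is symmetric; $x_1$ is irrelevant to $F_2^Z$.*

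**Proof.** Let $U$ be the union of the cubes. On $U$ we have $x_1=0$, so $P_1=P_2$ there. Hence $F_e^Z-P_e$ equals $\chi$ on $U$ and is 0 elsewhere. If $z$ is not visible from $\alpha$, then $Q(z)\cap Q(\alpha)$ is empty or is a cube of positive dimension, and $\chi$ sums to 0 on it. Since the cubes are disjoint, the formula follows.

If $Z$ is empty, the three statements are clear. Otherwise take $x\in U$, so that $F_1^Z(x)\neq P_1(x)$. Exchanging $x_1$ and $x_2$ moves $x$ out of $U$ and preserves $P_1$, so it changes $F_1^Z$. Setting $x_1=1$ moves $x$ out of $U$ and preserves $P_2$, so it changes $F_2^Z$. □

**Theorem 1.** *The following hold for each of equivalence, symmetry and irrelevance.*

1. *A randomized algorithm with one-sided error decides the problem using $O((3/2)^n)$ counts.*
2. *A randomized algorithm that works for all Boolean functions, and sees them only through counts, needs $\Omega((3/2)^n)$ counts.*
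3. *For every sat-countable class and every $c>(3/2)^\theta$, the problem is decidable in randomized time $c^n$ times a polynomial in the input length.*

**Proof.** Each problem asks whether one or two functions $h$ vanish identically, where $h[\alpha]$ can be found from two counts. For equivalence, $h=f-g$. For irrelevance, $h$ is the difference of the two projections that fix $x_i$. For symmetry, $h=f-f\circ\pi$, where $\pi$ ranges over two generators of the symmetric group. By Proposition 1, a nonzero $h$ has $h[\alpha]\ne0$ for at least a fraction $(2/3)^n$ of all $\alpha$.

(1) Try $\lceil2(3/2)^n\rceil$ independent uniform vectors $\alpha$. A nonzero $h$ escapes detection with probability at most $\exp(-2)$.

(2) Let $Z=\{01z'\}$, with $z'$ uniform in $\{0,1,*\}^{n-2}$. By Lemma 1, the algorithm must distinguish $P_e$ from $F_e^Z$ for the appropriate $e$. Suppose it uses at most $q$ counts. Fix its random choices and consider its run on $P_e$. The run on $F_e^Z$ is identical unless $01z'$ is visible from one of the vectors queried. This has probability at most $q(2/3)^{n-2}$, which must therefore be at least $1/3$.

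(3) Put $k=\lceil n\log(3/2)\rceil+2$ and identify $\{0,1,*\}$ with the field $\mathbb F_3$. Choose a uniform $n\times k$ matrix $A$ and a uniform vector $a$ over $\mathbb F_3$. The vectors $\alpha(u)=Au+a$, for $u\in\{0,1\}^k$, are uniform and pairwise independent.

If $h$ is nonzero, the expected number of $u$ with $h[\alpha(u)]\ne0$ is at least 4. By Chebyshev's inequality, such a $u$ exists with probability at least $3/4$. If $h$ is zero, none exists. Sat-countability lets us build, in polynomial time, a circuit with $k$ inputs that recognizes these $u$. For any $s>\theta$, its satisfiability can be decided with error at most $1/12$ in time $2^{sk}=O((3/2)^{sn})$ times a polynomial. □

There is no similar saving for monotonicity. Let $g$ and $g'$ be functions of $n-1$ variables that are 0 below the middle layer, 1 above it, and arbitrary on it. The function that uses one more variable to select between them is monotone exactly when $g\le g'$. This is set disjointness on $\Theta(2^n/\sqrt n)$ elements, which needs linear randomized communication [14]. Two parties holding $g$ and $g'$ can compute any count by exchanging $O(n)$ bits. Hence $\Omega(2^n/n^{3/2})$ counts are necessary.

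## 4. Hiding a circuit in a sat-countable function

We now extend the lower bound to algorithms that may inspect the representation. Given a circuit $\varphi$, we put into $Z$ a partial vector for each satisfying assignment of $\varphi$. Three requirements must be met together. The cubes must be disjoint. There must be nearly $(3/2)^n$ candidate vectors. Finally, the candidates visible from any given $\alpha$ must be few and easy to list, so that counting never requires solving $\varphi$.

The leaves of a suitable random decision tree have all these properties except the efficient listing.

**Lemma 2.** *For every $b\ge1$ there is a set $\Gamma\subseteq\{0,1,*\}^b$ with pairwise disjoint cubes such that $|\Gamma|\ge\frac12(3/2)^b$ and at most $3(b+1)^2$ members of $\Gamma$ are visible from any $\alpha\in\{0,1,*\}^b$.*

**Proof.** Let $\Gamma_0$ consist of the empty word. To obtain $\Gamma_{i+1}$, replace each $u\in\Gamma_i$ either by the single word $u*$ or by the two words $u0,u1$. The two choices have probability $1/2$ each, independently for all $u$. In other words, each branch of a decision tree skips or tests the next variable according to a coin toss. The cubes of $\Gamma_i$ partition $\{0,1\}^i$, and $\mathbb E|\Gamma_b|=(3/2)^b$.

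Fix $\alpha$, and let $V_i$ be the number of words of $\Gamma_i$ visible from $\alpha_1\cdots\alpha_i$. Thus $V_0=1$, and only visible words have visible successors. If $\alpha_{i+1}\ne*$, each visible word has exactly one visible successor. If $\alpha_{i+1}=*$, it has zero or two, with equal probability. Since $s\le(1+s^2)/2$, in both cases
$$\mathbb E\left[s^{V_{i+1}}\mid\Gamma_i\right]\le\left(\frac{1+s^2}{2}\right)^{V_i}\qquad(s\ge1).$$

Put $s_i=1+1/(i+1)$. Then
$$\frac{1+s_{i+1}^2}{2}=1+\frac1{i+2}+\frac1{2(i+2)^2}\le s_i,$$
so induction gives $\mathbb E[s_b^{V_b}]\le s_0=2$. As $s_b^{\,b+1}\ge2$, Markov's inequality yields
$$\mathrm{Prob}\left[V_b\ge3(b+1)^2\right]\le2\cdot8^{-(b+1)}=\tfrac14\,8^{-b}.$$

Call $\Gamma_b$ *bad* if this event occurs for some $\alpha$. This has probability at most $\frac14(3/8)^b$. Since $|\Gamma_b|\le2^b$, bad outcomes contribute at most $1/4$ to $\mathbb E|\Gamma_b|$. Some outcome that is not bad therefore has at least $(3/2)^b-1/4$ members. □

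We shall fix a large constant $b$ and use $\Gamma$ as the alphabet of a code. The next lemma is a standard concatenation of the folded Reed–Solomon codes of Guruswami and Rudra [9], decoded by the linear-algebraic method of Guruswami and Wang [11]. We prove it in the form needed here.

**Lemma 3.** *Fix an alphabet $\Gamma$ whose size is a power of 2, an integer $1\le L<|\Gamma|$, and a number $0<\rho<\log(|\Gamma|/L)$. For every $k\geq1$ there is a map $E:\{0,1\}^k\to\Gamma^N$, with $N\le k/\rho+O(1)$, such that the following can be done in deterministic time polynomial in $k$:*

- *compute $E(w)$ from $w$;*
- *given sets $\Lambda_1,\dots,\Lambda_N\subseteq\Gamma$ of size at most $L$, list all $w$ with $E(w)\in\Lambda_1\times\cdots\times\Lambda_N$.*

**Proof.** Let $\kappa=\log(|\Gamma|/L)$. Choose $0<\gamma<1/4$ with $\kappa(1-2\gamma)/(1+\gamma)>\rho$, and define the constants
$$\ell=\lceil2|\Gamma|/(\kappa\gamma)\rceil,\qquad s=\lceil\ell/\gamma\rceil,\qquad r=\lceil s/\gamma\rceil.$$
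For a positive integer $J$, let $M=Jr$, let $q$ be the least prime above $M$, and let $d=\lfloor(1-2\gamma)M\rfloor$. Take the least $J$ for which $q^d\ge2^k$. Then $q\le2M=O(k)$ and $k=(1-2\gamma+o(1))M\log q$.

*The inner map.* Put $B=\lceil(1+\gamma)r(\log q)/\kappa\rceil$. Call a product of $B$ subsets of $\Gamma$, each of size at most $L$, a *box*. We want a map $I:\mathbb F_q^r\to\Gamma^B$ under which every box has at most $\ell$ preimages.

Identify $\Gamma^B$ with a finite field. Since $q^r\le|\Gamma|^B$, we may identify $\mathbb F_q^r$ with a subset of this field. Let $I$ be a uniformly random polynomial of degree at most $\ell$ over the field, so that any $\ell+1$ of its values are independent and uniform. There are at most $2^{|\Gamma|B}$ boxes, each of density at most $2^{-\kappa B}$. The probability that some box has $\ell+1$ preimages is thus at most
$$2^{|\Gamma|B}\left(q^r2^{-\kappa B}\right)^{\ell+1}\le2^{|\Gamma|B-(\ell+1)\kappa\gamma B/2}<1.$$
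Because $B=O(\log q)$, the numbers of polynomials and of boxes are polynomial in $k$. Exhaustive search therefore finds a suitable $I$.

*The encoding.* Let $\omega$ generate the multiplicative group of $\mathbb F_q$. By writing $w$ in base $q$, regard it as a polynomial $p$ over $\mathbb F_q$ of degree less than $d$. Let $E(w)$ be the concatenation of the words
$$I\left(p(\omega^{ir}),p(\omega^{ir+1}),\dots,p(\omega^{ir+r-1})\right),\qquad0\le i<J.$$
Its length is
$$N=JB=\left(\frac{1+\gamma}{1-2\gamma}+o(1)\right)\frac k\kappa\le\frac k\rho+O(1).$$

*The listing.* The sets $\Lambda_1,\dots,\Lambda_N$ form $J$ boxes. For each $i$, find by enumeration the set $Y_i$ of at most $\ell$ preimages of box $i$. Next find polynomials $A_0,\dots,A_{s-1}$ of degree at most $D=\lfloor\gamma M\rfloor$, not all zero, such that
$$\sum_{a=0}^{s-1}A_a(\omega^{ir+j})\,y_{j+a}=0$$
for all $i$, all $(y_0,\dots,y_{r-1})\in Y_i$ and all $0\le j\le r-s$. This is a homogeneous linear system with at most $\ell M$ equations and $s(D+1)>\ell M$ unknowns, so it has a nonzero solution.

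If the encoding of $p$ lies in all the boxes, then
$$\sum_{a=0}^{s-1}A_a(X)\,p(\omega^aX)\tag{1}$$
has at least $J(r-s+1)\ge(1-\gamma)M$ roots. Its degree is less than $D+d\le(1-\gamma)M$, so it is zero.

The polynomials $p$ of degree less than $d$ that make (1) zero form a linear space. To bound its dimension, divide the $A_a$ by their largest common power of $X$. Then $C(Y)=\sum_aA_a(0)Y^a$ is nonzero. If a nonzero solution $p$ has lowest exponent $m$, the coefficient of $X^m$ in (1) shows that $C(\omega^m)=0$. The elements $\omega^m$ with $m<d$ are distinct, so at most $s-1$ lowest exponents occur. The dimension is therefore at most $s-1$. We enumerate the at most $q^{s-1}$ solutions and keep those that come from a word $w$ with the required property. □

We can now define the class. Take $\Gamma$ from Lemma 2, and discard at most half of its members to make its size a power of 2. With $L=3(b+1)^2$,
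$$\log(|\Gamma|/L)\ge b\log(3/2)-\log\left(12(b+1)^2\right).$$
Given $\eta>0$, fix $b$ so large that the right side exceeds $\rho=b\log(3/2)/(1+\eta)$. Let $E$ be the map of Lemma 3, and read $E(w)$ as a partial vector made of $N$ blocks of length $b$. For a circuit $\varphi$ with $k$ inputs, put
$$Z(\varphi)=\{01E(w):\varphi(w)=1\},\qquad n=2+bN\le\frac{(1+\eta)k}{\log(3/2)}+O(1).\tag{2}$$
Two distinct members of $Z(\varphi)$ differ in some block, so their cubes are disjoint.

A representation in the class $\mathcal C_\eta$ is any triple $(\varphi,e,\beta)$ with $e\in\{1,2\}$ and $\beta\in\{0,1,*\}^n$. It represents the projection of $F_e^{Z(\varphi)}$ under $\beta$. No promise is made about $\varphi$. Fig. 1 gives the counting algorithm.

```
COUNT(circuit φ, index e, partial vector β)
01. for j = 1 to N do
02.     Λ_j ← the members of Γ visible from block j of β;
03. W ← all w with E(w) in Λ_1 × ... × Λ_N;
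04. V ← the set {01E(w) : w in W and φ(w) = 1};
05. S ← P_e[β];
06. foreach z in V that is visible from β do
07.     S ← S + χ(z ⊓ β);
08. output 2^|β| · S.
```

Fig. 1. Algorithm *COUNT*.

**Lemma 4.** *The class $\mathcal C_\eta$ is sat-countable.*

**Proof.** To project $(\varphi,e,\beta)$ under $\alpha$, replace each $*$ of $\beta$ by the corresponding entry of $\alpha$. Hence the class is projection-closed.

If $01E(w)$ is visible from $\beta$, then each block of $E(w)$ is visible from the corresponding block of $\beta$, and so $w\in W$. The loop in line 6 therefore runs once for each member of $Z(\varphi)$ visible from $\beta$. By Lemma 1, the output is correct.

Each $\Lambda_j$ has at most $L$ members. By Lemma 3, line 3 takes polynomial time and produces a list of polynomial length. In line 5, $P_e[\beta]=|Q(\beta)|/2$ if $\beta$ leaves a variable of $P_e$ free, and otherwise $P_e$ is constant on $Q(\beta)$. The remaining steps clearly take polynomial time. □

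**Theorem 2.** *Equivalence, symmetry and irrelevance are co-NP-complete for each class $\mathcal C_\eta$. Moreover, for every $c$ with $1\le c<(3/2)^\theta$, there is an $\eta$ such that none of these problems for $\mathcal C_\eta$ is decidable in randomized time $c^n$ times a polynomial in the input length.*

**Proof.** The set $Z(\varphi)$ is empty exactly when $\varphi$ is unsatisfiable. The function $P_1$ is represented in $\mathcal C_\eta$ by a circuit with $k$ inputs that always outputs 0. Thus Lemma 1 gives deterministic polynomial-time reductions from circuit unsatisfiability to all three problems.

Given $c$, choose $\eta$ so that $s=(1+\eta)\log c/\log(3/2)$ is less than $\theta$. By (2), $c^n=O(2^{sk})$. An algorithm with the stated running time would therefore contradict the definition of $\theta$. □

Together, Theorems 1 and 2 identify the base as $(3/2)^\theta$ without any unproved hypothesis. If we give up the exact base, the hard functions can be given more familiar forms.

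**Corollary 1.** *Equivalence is co-NP-complete for some sat-countable class of monotone functions. It is also co-NP-complete for some sat-countable class in which every function is the exclusive-or of an affine function and a polynomial-size 3-CNF formula.*

**Proof.** Let $F=F_1^{Z(\varphi)}$. In both cases we transform $F$ and take all projections of the result, represented by $\varphi$ and a partial vector.

For the first class, define $F^+(x,x')$ on $2n$ variables. It is 1 if more than $n$ variables are 1, it is $F(x)$ if $x'$ is the complement of $x$, and it is 0 otherwise. This function is monotone and determines $F$. The points of a cube with more than $n$ ones are counted by a sum of binomial coefficients. The points of the cube at which $x'$ is the complement of $x$, if there are any, correspond to a cube in $x$. They contribute one count of $F$.

For the second class, take a fan-in 2 circuit that computes, from $w$, the value $\varphi(w)$ and the bits "$z_i=0$" and "$z_i=1$" for $z=01E(w)$. Introduce variables $y$ for its inputs and gates. A 3-CNF formula $\psi(x,y)$ can state that $y$ is a correct computation, that $\varphi(w)=1$, and that $x\in Q(z)$. Then $P_1(x)\oplus\psi(x,y)$ equals $P_1(x)$ exactly when $\varphi$ is unsatisfiable.

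As in Lemma 1, the count of this function at $(\alpha,\alpha')$ differs from that of $P_1(x)$ by a sum of terms $\chi(z\sqcap\alpha)$. There is one term for each satisfying $w$ whose vector $z$ is visible from $\alpha$ and whose computation lies in $Q(\alpha')$. These $w$ can be listed as in *COUNT*. □

## 5. Counting with many different weights

The cubes of Section 4 are designed to escape three particular pairs of weights. To escape arbitrary pairs we use the cancellation behind von Neumann's method of unbiasing a coin: if two variables have the same weights, then the settings $01$ and $10$ have equal weight. We do not know in advance which variables will have the same weights, so we need many ways of pairing them.

**Lemma 5.** *Let $T\ge2$ be a power of 2, let $R=16T$, and let $\mu=4\log R$. One can construct, in time polynomial in $T$, matchings $H_\sigma$ on $\{1,\dots,R\}$, indexed by $\sigma\in\{0,1\}^\mu$, with the following property. Under any coloring with at most $T$ colors, $H_\sigma$ contains a monochromatic edge for at least $1/8$ of all $\sigma$.*

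**Proof.** Identify ordered pairs of vertices with the field of order $R^2$, and $\sigma$ with two field elements $a,a'$. Fix distinct field elements $\xi_1,\dots,\xi_{2T}$ and put $e_j=a\xi_j+a'$. For uniform $\sigma$, the pairs $e_j$ are uniform and pairwise independent. Let $H_\sigma$ consist of those $e_j=(u,v)$ for which $u\ne v$ and neither vertex occurs in any $e_{j'}$ with $j'\ne j$.

Fix a coloring. Let $p$ be the probability that a uniform pair consists of distinct vertices of the same color. Then $p\ge1/T-1/R\ge1/(2T)$, so $\nu=2Tp\ge1$. Let $Y$ be the number of $j$ for which $e_j$ is such a pair, and let $X\le Y$ be the number of monochromatic edges of $H_\sigma$.

Given $e_j$, the probability that another pair meets it is at most $2T\cdot4/R=1/2$. Hence $\mathbb EX\ge\nu/2$. Pairwise independence gives $\mathbb EX^2\le\mathbb EY^2\le\nu+\nu^2\le2\nu^2$. Therefore
$$\mathrm{Prob}[X>0]\ge\frac{(\mathbb EX)^2}{\mathbb EX^2}\ge\frac18.\qquad\square$$

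The alphabet is now too large for Lemma 3. We use an extractor as a code instead, an idea developed by Ta-Shma and Zuckerman [20].

**Proposition 3** (Strong extractors of Guruswami, Umans and Vadhan [10]). *There is a constant $c_0$ such that, whenever $2\le2\mu\le k$, there is a polynomial-time computable map $\mathrm{Ext}:\{0,1\}^k\times\{1,\dots,D\}\to\{0,1\}^\mu$, with $D\le k^{c_0}$, that has the following property. If $u$ is uniform on a set of at least $2^{2\mu}$ strings, and $j$ is uniform and independent of $u$, then $(j,\mathrm{Ext}(u,j))$ is within statistical distance $1/10$ of uniform.*

Let $\varphi$ be a circuit with $k$ inputs, and let $T,R,\mu$ be as in Lemma 5, with $2\mu\le k$. We define a function on a variable $x_0$ and $kD$ blocks of further variables. The blocks are indexed by pairs $(i,j)$ with $1\le i\le k$ and $1\le j\le D$. Each block has $\mu$ *selector* variables and $R$ *data* variables, so
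$$T\le n=1+kD(\mu+R)\le32k^{c_0+1}T.\tag{3}$$

The selectors of a block name a matching $H_\sigma$ on its data variables. Let $G$ be the exclusive-or, over all blocks and all ordered edges $(u,v)$ of the selected matchings, of the data variables $x_u$.

For $w\in\{0,1\}^k$, let $\Sigma(w)$ be the setting of all selectors that gives block $(i,j)$ the value
$$\mathrm{Ext}(w_1\cdots w_i0^{k-i},\,j).$$
Let $U$ be the set of assignments such that

- $x_0=1$,
- the selectors equal $\Sigma(w)$ for some $w$ with $\varphi(w)=1$, and
- $x_u\ne x_v$ for every edge $(u,v)$ of every selected matching.

Let $G^\varphi$ be obtained by complementing $G$ on $U$.

**Lemma 6.** *If $\lambda$ has at most $T$ different pairs, then $G^\varphi\langle\lambda\rangle$ can be computed in time polynomial in $n$, $|\varphi|$ and the length of $\lambda$.*

**Proof.** We compute $G\langle\lambda\rangle$ and $(G^\varphi-G)\langle\lambda\rangle$ separately.

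We have $G=(1-(-1)^G)/2$, and the weighted count of $(-1)^G$ factors over $x_0$ and the blocks. In each block we sum over the $2^\mu=R^4$ settings of the selectors. Once these are fixed, the sum over the data variables factors into sums over single variables. This gives $G\langle\lambda\rangle$.

The difference $G^\varphi-G$ equals $(-1)^G$ on $U$ and is 0 elsewhere. Its weighted count has one term for each distinct setting $\Sigma(w)$ with $\varphi(w)=1$. That term is the product of

- the weight of $x_0=1$ and of the selector setting,
- a factor $\lambda_u(0)+\lambda_u(1)$ for each unmatched data variable $u$, and
- a factor $\lambda_u(0)\lambda_v(1)-\lambda_u(1)\lambda_v(0)$ for each selected edge $(u,v)$.

Color each data variable by its pair of weights. The term is zero if any selected edge is monochromatic.

Call a string $a\in\{0,1\}^i$ *alive* if, for every $j$, the matching named by $\mathrm{Ext}(a0^{k-i},j)$ has no monochromatic edge in block $(i,j)$. A word $w$ can give a nonzero term only if all its nonempty prefixes are alive.

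Fewer than $2^{2\mu}=R^8$ strings of any length $i$ are alive. To see this, consider the pairs $(j,\sigma)$ for which $H_\sigma$ has a monochromatic edge in block $(i,j)$. By Lemma 5, they have density at least $1/8$. If $a$ is alive, then $(j,\mathrm{Ext}(a0^{k-i},j))$ is never such a pair. A set of $2^{2\mu}$ alive strings would thus contradict Proposition 3.

Starting from the empty string, extend all current prefixes by one bit in both ways, and discard those that are not alive. After $k$ rounds we have a list of fewer than $R^8$ words, containing every $w$ that can contribute. We evaluate $\varphi$ on these words, remove repeated selector settings, and add the corresponding terms. □

**Theorem 3.** *The following hold for equivalence and for irrelevance.*

1. *The problem is in co-RP for every $\lceil n/\log n\rceil$-countable class.*
2. *For every $0<\delta<1$, it is co-NP-complete for some $n^{1-\delta}$-countable class.*
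3. *There are a constant $C$ and an $(n/\log^Cn)$-countable class for which it has no randomized polynomial-time algorithm, unless $\theta=0$.*

**Proof.** (1) Let $h$ be the difference used in the proof of Theorem 1. Apply Proposition 1 with the pairs $(1,1),\dots,(1,t)$, where $t=\lceil n/\log n\rceil\ge2$. One trial detects a nonzero $h$ with probability at least $(1-1/t)^n\ge4^{-n/t}\ge n^{-2}$, so $2n^2$ trials suffice.

For the other two parts we choose $T$ as a function of $k$. We consider only sufficiently large $k$, adding unused inputs to smaller circuits. The class consists of the pairs $(\varphi,\beta)$, representing the projections $G^\varphi_\beta$. It is projection-closed as in Lemma 4.

Given $\lambda$, form $\lambda'$ by giving the pair $(1,0)$ to the variables that $\beta$ sets to 0, and the pair $(0,1)$ to those it sets to 1. Then
$$G^\varphi_\beta\langle\lambda\rangle=G^\varphi\langle\lambda'\rangle\prod_{i:\,\beta_i\ne*}\left(\lambda_i(0)+\lambda_i(1)\right).$$
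By Lemma 6, we can therefore handle every $\lambda$ with at most $T-2$ different pairs.

The set $U$ is nonempty exactly when $\varphi$ is satisfiable, because the two ends of each edge of a matching can always be given different values. So $\varphi$ is unsatisfiable if and only if $G^\varphi=G$, and also if and only if $x_0$ is irrelevant to $G^\varphi$. The function $G$ is represented by a circuit that always outputs 0. These reductions take time polynomial in $n$ and $|\varphi|$.

(2) Choose an integer $a$ with $(1-\delta)(1+(c_0+1)/a)<1$, and let $T$ be the least power of 2 that is at least $k^a$. For large $k$ we have $2\mu\le k$, and (3) gives $n^{1-\delta}\le T-2$. Since $n$ is polynomial in $k$, the reductions take polynomial time.

(3) Let $T=2^{\lceil\sqrt k\rceil}$. Again $2\mu\le k$ for large $k$. By (3), $k\le\log^2n$, and hence $T-2\ge n/\log^Cn$ for $C=2c_0+3$ and large $k$. Also $n=2^{O(\sqrt k)}$. A randomized polynomial-time algorithm would therefore decide circuit satisfiability in time $2^{O(\sqrt k)}\,\mathrm{poly}(|\varphi|)$, giving $\theta=0$. □

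In the classes of part 2 one can test symmetry, compute any Fourier coefficient, and count the satisfying assignments at each distance from a given point, all in polynomial time. Each of these tasks needs at most two different pairs of weights at once.

## 6. Conclusions

Sat-countability lowers the cost of equivalence testing from $2^n$ evaluations to $(3/2)^n$ counts. The base can be lowered further in every class only if the base 2 can be lowered for circuit satisfiability. Even weighted counting guarantees an efficient test only when the number of different weights is nearly linear, unless circuit satisfiability has subexponential algorithms.

Our hard classes were built for the purpose. Is equivalence intractable for some sat-countable class that is already in use? For monotonicity we know that almost $2^n$ counts are needed, but we have not determined the best base for algorithms that may inspect the representation.

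Our hard functions also have exponentially large decision trees. Suppose instead that one of the two functions has a decision tree with $m$ nodes, which is not supplied. As observed in [18], an equivalent tree can then be constructed in time $n^{O(\log m)}$ times a polynomial. Counting the other function on the leaves of this tree decides equivalence. Can this be done, in every sat-countable class, in time polynomial in $m$ and the input length?
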